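# When relevant events outnumber memory slots: optimal screening in self-attentive recurrent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Relevancy screening lets a recurrent network attend to a short-term buffer and to $\rho$ stored states, and discards all other states for good. We ask how much gradient such a network can deliver to each of $n$ relevant events when $n$ exceeds $\rho$. For contractive dynamics we determine the answer up to constant factors, uniformly in $n$, $\rho$ and the sequence length, for both the hardest and the easiest placement of the events. At fixed $\rho$, the optimum is $\exp(-\Theta(n^{1/\rho}))$ for scattered events and $\exp(-\Theta(n^{1/(\rho+1)}))$ for contiguous ones. We identify the constants in both exponents and both polynomial prefactors. We then give an online screening mechanism whose log-gradient asymptotically matches the best clairvoyant schedule on every placement. The upper bounds cover non-linear networks with content-based attention, and the lower bounds are attained by linear networks.

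## 1 Introduction

A system that reads a long stream must decide what to keep before it knows what else will arrive. If the system is trained by back-propagation, this decision also determines which past events can be credited for a later error.

In a contractive recurrent neural network (RNN), credit decays exponentially with delay [1, 2]. Attention [3] bypasses this decay, at the price of storing past states. Kerg et al. [4] proposed a compromise called *relevancy screening*: attend to the last $\nu$ states and to a set of at most $\rho$ older ones. For linear dynamics they give a gradient bound $\Omega((\nu+\rho)^{-d})$, where the dependency depth $d$ counts the hops needed to reach an event. The depth is a hypothesis of their theorem, and its dependence on memory size is studied only empirically. Their main Copy and Denoise experiments use ten slots for ten symbols.

*What should the memory do when there are more relevant events than slots, and how much gradient can it then preserve?* Keeping the $\rho$ best events can leave the others with a gradient exponentially small in the delay. Yet a discarded state can still receive credit if a retained state attended to it earlier. The problem is to arrange such indirect routes as well as possible.

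We give *matching upper and lower bounds on the gradient that screening can guarantee*, and *an online mechanism that is nearly optimal on every sequence*.

Section 2 reviews earlier work. Section 3 sets up the problem and solves its two extreme cases. Section 4 presents the mechanism, and Section 5 compares the roles of recurrence, buffer and stored states. All proofs are in Appendix A.

## 2 Background

The closest work is [4], which builds on sparse attentive backtracking [5]. Horbatko [6] obtains power-law memory tails for attention inside a feedback loop, with diffuse attention over the past. Other recent results limit the forecasting accuracy of finite-dimensional or contractive recurrences [7] and the recall of memories with finitely many states [8]. These works do not optimize gradients over eviction decisions.

Trade-offs between storage and the *number of hops* are classical. Binomial recursions govern the dynamization of Bentley and Saxe [9] and the checkpointing of Griewank [10]. Mathieu et al. [11] study competitive versions of the former, and Le et al. [12] relate hop-diameter to treewidth. The tree underlying our mechanism is borrowed from [9, 10]. Charging a constant factor per level of such a tree also recalls the Frame–Stewart recursion [13].

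Counting hops does not determine gradients. A gradient is a sum over paths that share attention weights and mix recurrent steps with skip connections, and a constant error per hop accumulates to an error exponential in the depth. Our main tool is a decomposition of an arbitrary schedule that avoids this loss. To our knowledge, the resulting laws and the guarantee for every placement are new.

## 3 Theoretical analysis of gradient propagation under screening

We use the network of [4], for $1\le t\le T$:
$$h_{t+1}=\phi(Vs_t+Ux_{t+1}+b),\qquad s_t=h_t+c_t,\qquad c_t=\sum_{i\in M_t}\alpha_{i,t}h_i .$$
Here $\alpha_{\cdot,t}$ is a probability vector on the memory $M_t=S_t\cup R_t$, and zero weights are allowed. The short-term buffer $S_t$ consists of the positive indices in $(t-\nu,t]$. The stored set consists of positive indices and obeys
$$R_0=\emptyset,\qquad R_t\subseteq R_{t-1}\cup\{t-\nu\},\qquad |R_t|\le\rho,$$
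with $\nu,\rho\ge1$. A state that leaves memory therefore never returns. We call $(R_t,\alpha_{\cdot,t})_{t\le T}$ a *schedule*. As usual, back-propagation treats the sets $R_t$ as fixed.

### 3.1 Preliminaries

Given a recurrent gain $r>0$ and an attention gain $\mu>0$, define
$$g_{T+1}=1,\qquad g_u=r\,g_{u+1}+z_u,\qquad z_u=\mu\sum_{t=u}^{T}\alpha_{u,t}\,g_{t+1}. \tag{1}$$

**Proposition 1.** *Suppose that along a trajectory, in operator norm and with $\lambda>0$ and $\xi,\eta\ge0$,*
$$\Big\|\frac{\partial h_{t+1}}{\partial s_t}\Big\|\le\lambda,\qquad \Big\|\frac{\partial c_t}{\partial h_i}\Big\|\le(1+\xi)\alpha_{i,t},\qquad \Big\|\frac{\partial c_t}{\partial s_{t-1}}\Big\|\le\eta .$$
*Put $r=\lambda+\eta$ and $\mu=\lambda(1+\xi)$. Then $\|ds_T/dh_u\|\le g_u/\lambda$ for all $u$. Equality holds, with $\xi=\eta=0$, if $\phi$ is the identity, the attention weights do not depend on the states, and $\lambda=\|V\|$ is an eigenvalue of $V$.* (Proof in Appendix A.2.)

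The parameters $\xi$ and $\eta$ account for derivatives of the attention weights. From now on we study $g$. Upper bounds on $g$ apply to each trajectory separately, so they cover learned, randomized and clairvoyant screening.

We assume throughout that $r+\mu<1$. Otherwise, attending only to the current state gives $g_u\ge1$ with no stored states at all.

**Definitions.**

- The *relevant events* form a non-empty set $E\subseteq[1,T]$ of size $n$.
- The *optimal gradient* is $\Gamma(E)=\max\min_{u\in E}g_u$, where the maximum is over all schedules.
- The *hop gain* is $q=\mu/(1-r)<1$.
- The *buffer rate* $\theta\in(r,1)$ is the positive solution of $r\theta^{-1}+\mu\theta^{-\nu}=1$.
- We put $\tau=\ln q/\ln\theta$ and $\sigma=\ln\theta/\ln r$. Then $0<\sigma<1$, and $\tau\ge\nu$ because $\theta^\nu=\mu/(1-r/\theta)\ge q$.

Unless stated otherwise, the constants $c,C>0$ and those implicit in $\asymp$ and $O(\cdot)$ depend only on $r,\mu,\nu$.

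**Intuition.** Gradient arriving at a state flows back through the recurrence with strengths $1,r,r^2,\dots$. If all of those steps attend to one stored state, that state collects $\mu(1+r+r^2+\cdots)=q$. Without stored states, the best decay rate per step is $\theta$. One hop thus costs as much as $\tau$ steps through the buffer.

### 3.2 Scattered relevance case

We begin with events that lie far apart, as in the Denoise task.

**Theorem 1.** *Let $d\ge0$ be the least integer with $\binom{d+\rho}{\rho}\ge n$. Every set $E$ of $n$ events satisfies*
$$\Gamma(E)\ \ge\ c\,\Big(1+\frac d\rho\Big)\frac{q^{d}}{n}.$$
*If consecutive events are at least $C(d+\ln 2n)$ apart, then $\Gamma(E)\asymp(1+d/\rho)\,q^d/n$.* (Proof in Appendix A.5.)

**Intuition.** About $\binom{d+\rho}{\rho}$ separate locations can be served within $d$ hops. They share a gradient of total size $q^d$. Only the deepest ones draw heavily on it, and these form a fraction $(1+d/\rho)^{-1}$ of the total. The guarantee does not depend on $T$.

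### 3.3 Contiguous relevance case

At the other extreme the events are consecutive. This covers the Copy task, and also the case $E=[1,T]$ in which every state matters.

**Theorem 2.** *Let $d\ge0$ be the least integer with $\tau\binom{d+\rho+1}{\rho+1}\ge n$. Every set $E$ of $n$ events satisfies*
$$\Gamma(E)\ \le\ C\,\Big(1+\frac d\rho\Big)^{1+\sigma}\frac{q^{d}}{n}.$$
*If $E$ is an interval, then $\Gamma(E)\asymp(1+d/\rho)^{1+\sigma}q^d/n$, and the mechanism of Section 4 attains this order.* (Proof in Appendix A.6.)

**Intuition.** A location reached with $m$ hops to spare can also serve the $\tau m$ states before it. This raises the binomial coefficient by one order. The exponent $\sigma$ has a different origin. Gradient on its way to deeper locations passes through the recurrence before it is collected, and it serves a logarithmic number of further states at no cost.

## 4 Nested screening mechanism

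Our mechanism learns at time $t$ whether $t\in E$. It does not know future events, and it learns $T$ only at the last step. For $k\ge1$ and $m\ge0$, set
$$N(k,m)=\binom{m+k}{k},\qquad Y(k,m)=q^{-m}N(k,m),\qquad L_m=\Big\lceil\tau(m+1)+\frac1{\ln(1/r)}\Big\rceil .$$
We call $Y(k,m)$ the *demand* of the following procedure, which consumes time steps in order.

> **Algorithm 1: Block$(k,m)$**
>
> 1. If $m\ge1$, then for $i=k,k-1,\dots,1$: execute Block$(i,m-1)$, and use the next step as the *anchor* $a_i$. Keep $a_i$ in memory until the present call ends.
> 2. *Wait:* let steps pass up to, but not including, the next relevant event.
> 3. *Run:* consume $L_m$ steps, starting with that event.
> 4. *Relay:* consume $\lceil\log_{1/r}N(k,m)\rceil$ steps. At each of them, give $a_i$ the attention weight $N(i,m-1)/(N(k,m)-1)$.
>
> Outside relays, attend only to the oldest state of the short-term buffer. Only anchors enter the stored set.

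The relay weights sum to one because $N(k,m)=1+\sum_{i=1}^kN(i,m-1)$. For $m=0$ the relay is empty. During the sub-call Block$(i,m-1)$ the caller holds $k-i$ anchors, so by induction a call needs at most $k$ slots.

Block$(\rho,m+1)$ begins with Block$(\rho,m)$. These calls, started at time 1, therefore define a single rule, which we call *nested screening*. At the last step $T$, the rule replaces its attention weights by weights proportional to demands:

- each anchor being kept gets the demand of the sub-call that it follows;
- if $T$ lies in the run or relay of a call, the state $T$ gets the demand of that call.

Write $\widehat\Gamma(E)$ for the resulting value of $\min_{u\in E}g_u$.

**Theorem 3.** *For all $\rho$, $T$ and $E$, with $\Lambda=2+\ln(1/\Gamma(E))$,*
$$\Lambda^{-C\min(\rho,\sqrt\Lambda)}\,\Gamma(E)\ \le\ \widehat\Gamma(E)\ \le\ \Gamma(E).$$
*In particular, $\widehat\Gamma(E)=\Gamma(E)^{1+o(1)}$ as $\Gamma(E)\to0$, uniformly in $\rho$, $T$ and $E$. If $n\le2^\rho$, then $\widehat\Gamma(E)\asymp\Gamma(E)$.* (Proof in Appendix A.7.)

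**Intuition.** In any schedule, the events that receive a large gradient can be covered by intervals arranged like the runs of Algorithm 1. Nested screening starts each run as late as possible, so with slightly more depth it never falls behind that covering.

## 5 Analysis

**Recurrence is worth at most one slot.** For fixed $\rho$, solving for $d$ in Theorems 1 and 2 gives
$$\Gamma_{\rm scattered}\asymp n^{-1+\frac1\rho}\;q^{(\rho!\,n)^{1/\rho}},\qquad \Gamma_{\rm contiguous}\asymp n^{-1+\frac{1+\sigma}{\rho+1}}\;q^{((\rho+1)!\,n/\tau)^{1/(\rho+1)}},$$
with constants that now also depend on $\rho$. For contiguous events, recurrence and buffer together change the power of $n$ in the exponent exactly as one more slot would. For scattered events, recurrence only raises the hop gain from $\mu$ to $q$.

**The buffer matters much less than the stored set.** From $q=\theta^\nu(1-r/\theta)/(1-r)$ one gets $\tau=\nu+r/(1-r)+o(1)$ as $\nu\to\infty$. The buffer thus divides $n$ by about $\nu$ in the contiguous exponent, and it does not enter the scattered exponent. This is consistent with the experiment in [4, Appendix C], where varying $\nu$ had much less effect than varying $\rho$.

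**Keeping the best events can be arbitrarily far from optimal.** Consider the rule that stores the $\rho$ highest-scoring states. Suppose that events outscore all other states and that their scores decrease with time. Then the $(\rho+1)$-st event $u$ is never stored, nor is any later state. Lemma 1 below gives $g_u\le C\theta^{T-u}$, which tends to zero with $T$. The guarantee for nested screening does not.

## 6 Conclusion & Discussion

We determined the gradient that a screening memory can preserve when it cannot hold all relevant events. Placement can change the answer by a stretched-exponential factor. Knowing the placement in advance, however, improves the log-gradient only at lower order.

The results assume contraction, and they concern the size of gradients, not the success of training. The lower bounds use prescribed attention weights and given relevance flags, and we do not count the controller's counters as memory. We have not tested whether the mechanism can be learned. It also remains open whether some online rule is within a constant factor of $\Gamma(E)$ for every $E$.

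## Broader Impact

This work is theoretical. Its bounds may help in choosing memory sizes before computation is spent on training.

---

## A Proofs

### A.1 Notational convention

All intervals are intervals of integers. Put
$$A_j=\binom{j+\rho-1}{\rho-1},\qquad P_m=\binom{m+\rho}{\rho},\qquad B_m=\binom{m+\rho+1}{\rho+1},\qquad K_m=1+\frac m\rho .$$
The sequence $A_j$ is non-decreasing, and
$$P_m=\sum_{j\le m}A_j=K_mA_m,\qquad \frac{P_{m-1}}{P_m}=1-\frac1{K_m},\qquad B_m=\sum_{j\le m}P_j=\sum_{j\le m}(m-j+1)A_j\le K_mP_m. \tag{2}$$

Consider the tree whose root has label $\rho$ and in which a node with label $k$ has children with labels $k,k-1,\dots,1$. Its generation $j$ has $A_j$ nodes, one for each non-increasing sequence in $\{1,\dots,\rho\}^j$.

The following function appears in both the upper and the lower bounds:
$$\Phi(m)=\tau B_m+P_m\log_{1/r}K_m .$$

A *window* is an interval $I=[l,e]\subseteq[1,T]$, where $e=l-1$ is allowed. It has *capacity* $k$ if $|R_t\cap I|\le k$ for every $t\in I$. Write $G(I)=\sum_{u\in I}g_u$ and $Z(I)=\sum_{u\in I}z_u$. Let $X(I)=g_{e+1}$ if $I$ is non-empty, and $X(I)=0$ otherwise.

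### A.2 Preliminary results

*Proof of Proposition 1.* The chain rule gives
$$\frac{ds_T}{dh_u}=\frac{ds_T}{ds_u}+\sum_{t\ge u}\frac{ds_T}{ds_t}\frac{\partial c_t}{\partial h_u},\qquad \frac{ds_T}{ds_{u-1}}=\frac{ds_T}{dh_u}\frac{\partial h_u}{\partial s_{u-1}}+\frac{ds_T}{ds_u}\frac{\partial c_u}{\partial s_{u-1}} .$$
Suppose that $\|ds_T/ds_t\|\le g_{t+1}$ for all $t\ge u$, as is the case for $u=T$. The first identity gives $\lambda\|ds_T/dh_u\|\le\lambda g_{u+1}+z_u=g_u-\eta g_{u+1}$. The second then gives $\|ds_T/ds_{u-1}\|\le g_u$, which closes the induction. In the linear case, apply the same identities to an eigenvector of $V$ for $\lambda$. Every step is then an equality. ∎

Summing (1) over $[u,T]$ gives $G([u,T])\le(r+\mu)\big(G([u+1,T])+1\big)$. Hence, for every schedule,
$$g_u\le1,\qquad G([1,T])\le C,\qquad\text{and so}\qquad \Gamma(E)\le C/n. \tag{3}$$

**Lemma 1.** *If $F=[l,e]$ has capacity $0$, then $g_u\le\theta^{\,e-u-\nu+1}G(F)$ for all $u\in F$.*

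*Proof.* The claim is trivial for $u>e-\nu$. A state $i\in[l,e-\nu]$ is not in $M_{i+\nu}$, so
$$g_i=\sum_{w=i+1}^{i+\nu}\big(r\mathbf 1_{w=i+1}+\mu\alpha_{i,w-1}\big)g_w .$$
Multiply by $\theta^i$ and sum over $i\in[u,e-\nu]$. On the right, $w$ ranges over $[u+1,e]$, and the coefficient of $g_w$ is at most $r\theta^{w-1}+\mu\theta^{w-\nu}=\theta^w$. Cancelling common terms leaves
$$\theta^ug_u\le\sum_{w=e-\nu+1}^e\theta^wg_w\le\theta^{e-\nu+1}G(F).\qquad∎$$

### A.3 Decomposing an arbitrary schedule

Fix a schedule, a depth $m\ge0$ and a tolerance $\varepsilon>0$. We assign a window to each node in generations $0,\dots,m$ of the tree of A.1. The root gets $[1,T]$. A window $I=[l,e]$ with generation $j$ and label $k$ is processed in two steps.

**Step 1: trimming.** Put
$$\ell(I)=\Big\lfloor\log_{1/r}\Big(1+\frac{X(I)}{\varepsilon q^j}\Big)\Big\rfloor,\qquad e'=\max(l-1,\,e-\ell(I)),\qquad I'=[l,e'].$$
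For $u\in I$ we have $g_u=r^{e+1-u}X(I)+\sum_{w=u}^er^{w-u}z_w$. Summing over $I'$ gives
$$(1-r)G(I')\le Z(I)+r^{\ell(I)+1}X(I)\le Z(I)+\varepsilon q^j. \tag{4}$$

**Step 2: splitting, if $j<m$.** We define children $I_0,\dots,I_{k-1}$, with labels $k,\dots,1$, and a *free part* $F(I)$. If $I'$ is empty, all of these are empty. Otherwise write $R_{e'}\cap I'=\{p_1<\dots<p_b\}$ and $p_0=l-1$. Lemma 2 shows inductively that $b\le k$. For $i<b$, let $I_i=[p_i+1,p_{i+1}-1]$.

- If $b=k$, put $v=p_k+\nu$.
- If $b<k$, put $v=e'$ and $I_b=[p_b+1,\max(p_b,v-\nu)]$. The remaining children are empty.

In both cases $v\le e'$, and we set $F(I)=[v+1,e']$. Then $I$ is the disjoint union of its children, the points $p_1,\dots,p_b$, the set $S_v\cap I$, the free part, and $I\setminus I'$.

**Lemma 2.** *Each window with label $k$ has capacity $k$, and each free part has capacity $0$. For each split window,*
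$$\sum_iZ(I_i)\le\mu\big(G(I')-G(F(I))\big),\qquad \sum_iX(I_i)\le G(I'). \tag{5}$$

*Proof.* The root has capacity $\rho$. Suppose that $I$ has capacity $k$ and that $I'\ne\emptyset$. Evicted states never return, so $p_i\in R_t$ whenever $p_i+\nu\le t\le e'$.

Let $t\in I_i$ with $R_t\cap I_i\neq\emptyset$. Then $t-\nu>p_i$, so $R_t$ also contains $p_1,\dots,p_i$. Thus $I_i$ has capacity $k-i$.

If $b=k$, then $R_t\cap I=\{p_1,\dots,p_k\}$ for $v\le t\le e'$, so $F(I)$ has capacity $0$. If $b<k$, the free part is empty.

In both cases no child meets $M_v$. The children therefore receive attention only at times $t\in[l,v-1]$, and $\sum_iZ(I_i)\le\mu G([l,v])$. This is the first inequality. The second holds because the non-empty children are followed by distinct points of $I'$. ∎

**Lemma 3.** *Let $\sum^{(j)}$ denote a sum over generation $j$. Each of*
$$q^{-j}\sum\nolimits^{(j)}G(I'),\qquad q^{-j}\sum\nolimits^{(j)}X(I),\qquad \sum_{j<m}q^{-j}\sum\nolimits^{(j)}G(F(I))$$
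*is at most $C(1+\varepsilon P_m)$. For a single window in generation $j$, both $G(I')$ and $X(I)$ are at most $C(1+\varepsilon m)q^j$.*

*Proof.* Let $W_j=q^{-j}\sum^{(j)}G(I')$ and $f_j=q^{-j}\sum^{(j)}G(F(I))$. Apply (4) to the children and (5) to their parents. Since $q=\mu/(1-r)$,
$$W_{j+1}+f_j\le W_j+\frac{\varepsilon A_{j+1}}{1-r}.$$
Telescoping, with $W_0\le C$ from (3), bounds $W_j$ and $\sum_jf_j$. For a single child, the same inequalities give $G(I_i')\le qG(I')+\varepsilon q^{j+1}/(1-r)$, which we iterate from the root. The bounds on $X$ follow from (5) and $X([1,T])=1$. ∎

**Proposition 2.** *There is a constant $C_0$ such that, for every schedule, $\gamma>0$ and $m\ge0$,*
$$\#\{u\le T:g_u\ge\gamma\}\le\Phi(m)+C_0\big(P_m+q^m/\gamma\big).$$

*Proof.* Call $u$ *good* if $g_u\ge\gamma$. Take $\varepsilon=\gamma q^{-m}$. The three quantities in Lemma 3 are then at most $\varepsilon W$, where $W=C(P_m+q^m/\gamma)$. We count good states in four classes, which together cover $[1,T]$.

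*Last generation.* The sets $I'$ in generation $m$ contain at most $\sum^{(m)}G(I')/\gamma\le W$ good states.

*The points $p_i$ and the sets $S_v\cap I$.* A split contributes at most one point per child, plus $\nu$. The total is at most $(\nu+1)P_m$.

*Free parts.* By Lemma 1, the number of good states in a free part $F$ of generation $j$ is at most
$$\nu+\log^+_{1/\theta}\frac{G(F)}\gamma\ \le\ \nu+\tau(m-j)+\frac{q^{-j}G(F)}{\varepsilon\ln(1/\theta)} .$$
By (2), the total is at most $\nu P_m+\tau B_m+CW$.

*Trimmed states.* Let $K=K_m$ and $y_j=K\exp((m-j)/K)\ge1$. Then
$$\sum_{j\le m}\frac1{y_j}\le\frac1{K(1-\exp(-1/K))}\le2 .$$
Use $\ln(1+x)\le\ln y_j+x/y_j$ for the windows of generation $j$. With Lemma 3 and (2), this gives
$$\ln(1/r)\sum_I\ell(I)\le\sum_{j\le m}\Big(A_j\ln y_j+\frac W{y_j}\Big)\le P_m\ln K+\frac{B_m}K+2W\le P_m\ln K+P_m+2W .$$
Adding the four bounds proves the claim. ∎

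### A.4 Gradients under nested screening

**Lemma 4.** *Suppose that a call Block$(k,m)$ ends at time $e<T$ and that $g_{e+1}\ge\beta Y(k,m)$. Then $g_u\ge c\beta$ at every non-waiting step of the call and of its sub-calls.*

*Proof.* Let $N=N(k,m)$, and let $\ell$ be the length of the relay. Then $r/N\le r^\ell\le1/N$. By (1), $g_{e+1-i}\ge r^i\beta q^{-m}N$.

If $m\ge1$, the relay sends the anchors a total of at least
$$\mu\sum_{i<\ell}r^i\,\beta q^{-m}N=q(1-r^\ell)\,\beta q^{-m}N\ge\beta q^{-(m-1)}(N-1).$$
Hence $g_{a_i}\ge\beta Y(i,m-1)\ge\beta$. Induction on $m$ now applies to the sub-calls, with the same $\beta$.

Let $w=e+1-\ell$ be the step after the run. At $w$, and throughout the relay, $g\ge r\beta q^{-m}$. We claim that
$$g_{w-i}\ge(r/\theta)^\nu\,\theta^i\,g_w\qquad(0\le i\le L_m). \tag{6}$$
For $i<\nu$ this follows from $g_{w-i}\ge r^ig_w$. For $i\ge\nu$, the step $w-i+\nu-1$ lies in the run and attends to $w-i$. Thus $g_{w-i}\ge rg_{w-i+1}+\mu g_{w-i+\nu}$, and (6) follows by induction from the equation defining $\theta$. Since $\theta^{L_m}\ge cq^m$, every step of the run has $g\ge c\beta$. ∎

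Let $m_*$ be the least $m$ such that Block$(\rho,m)$, started at time 1, does not end before time $T$. A call that waits after the last event never ends.

**Proposition 3.**

1. *We have $\widehat\Gamma(E)\ge c\,q^{m_*}/\min(P_{m_*},n)$.*
2. *If $m_*\ge1$, then $P_{m_*-1}\le n$.*
3. *If $E$ is an interval and $n\le\Phi(m)$, then $m_*\le m+1$.*

*Proof.* The recursion tree of Block$(k,m)$ has $N(k,m)$ calls, and distinct runs begin with distinct events. This proves (2).

For (1), follow the chain of calls that contain $T$. It splits $[1,T]$ into disjoint completed calls, each followed by an anchor that is still kept, and a possibly empty final piece. That piece is an initial segment of the wait, run and relay of one call.

The values $N$ of the completed calls sum to at most $\min(P_{m_*},n)$. If the final call has begun its run, its own value $N$ obeys the same bound. The demands used at time $T$ therefore total at most $2q^{-m_*}\min(P_{m_*},n)$. So each recipient has $g$ at least $\beta$ times its demand, where
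$$\beta=\frac{\mu q^{m_*}}{2\min(P_{m_*},n)} .$$
Lemma 4 covers the completed calls. The last paragraph of its proof covers the final piece, with $w$ the first relay step if $T$ is in the relay, and $w=T$ if $T$ is in the run. No event is a waiting step, so (1) follows.

For (3), suppose that Block$(\rho,m)$ ends, since otherwise $m_*\le m$. As $N(k,m-j)\ge m-j+1$, its runs and relays have total length at least
$$\tau B_m+\frac1{\ln(1/r)}\sum_{j\le m}A_j\big(1+\ln(m-j+1)\big).$$
Let $Q$ take the value $m-j+1$ with probability $A_j/P_m\le1/K_m$. Then $\Pr(Q\le x)\le x/K_m$, so $Q/K_m$ stochastically dominates a uniform variable on $(0,1)$. It follows that $\mathbb E\ln Q\ge\ln K_m-1$, and the total length is at least $\Phi(m)\ge n$.

All of these steps occur at or after $\min E$, so the call consumes all of $E$. Then Block$(\rho,m+1)$ never ends. ∎

### A.5 Scattered relevance case

*Proof of Theorem 1.* Write $K=K_d$.

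**Lower bound.** Proposition 3(2) gives $m_*\le d+1$. If $d<\rho$, then $K\le2$ and Proposition 3(1) suffices.

For $d\ge\rho$, modify Algorithm 1. Replace the demands by
$$\tilde Y(k,0)=1,\qquad \tilde Y(k,m)=1+q^{-1}\sum_{i=1}^k\tilde Y(i,m-1).$$
Use runs of length $1$, relays of length $\lceil\log_{1/r}\tilde Y(k,m)\rceil$, and relay weights proportional to $\tilde Y(i,m-1)$.

Suppose that $g_{e+1}\ge\beta\tilde Y(k,m)$. The relay then delivers at least $q\beta(\tilde Y(k,m)-1)=\beta\sum_i\tilde Y(i,m-1)$ to the anchors. The run and relay have $g\ge r^2\beta$. So Lemma 4 holds for the modified rule.

The proof of Proposition 3(2) is unchanged, so again $m_*\le d+1$. The demand of a call exceeds the total demand of its sub-calls. Hence the demands used at time $T$ total at most
$$2\tilde Y(\rho,d+1)=2\sum_{j\le d+1}A_jq^{-j}\le Cq^{-d}A_{d+1}.$$
Since $d\ge\rho$, (2) gives $A_{d+1}\le P_{d+1}/K\le4P_{d-1}/K\le4n/K$. As in Proposition 3(1), every event has $g\ge cKq^d/n$.

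**Upper bound.** For $d\le1$, use (3). Otherwise let $m=d-2$ and $\gamma=C'Kq^d/n$, where $C'\ge1$ is a large constant. Suppose that some schedule has $g\ge\gamma$ on $E$, and decompose it with $\varepsilon=1/P_m$.

By Lemma 3, the sets $I'$ of generation $m$ contain at most $Cq^m/\gamma$ events, and every trimmed length is $O(\ln2n)$. By Lemma 1 and (3), an event in a free part lies within $O(d+\ln2n)$ of the right end of that part.

Each $p_{i+1}$ directly follows the right endpoint of $I_i$. If $b=k$, the set $S_v$ lies within $\nu+1$ of the right endpoint of $I_{k-1}$. If $b<k$, it lies within $\ell(I)+\nu$ of the right endpoint of $I$.

Thus every remaining event is within $O(d+\ln2n)$ of one of $P_m$ endpoints. Under the spacing hypothesis, each endpoint accounts for at most one event, so
$$n\le P_{d-2}+Cq^{d-2}/\gamma .$$
By (2), $P_{d-2}\le(1-1/K)P_{d-1}\le(1-1/K)n$. Therefore $\gamma\le CKq^{d-2}/n$, which is a contradiction when $C'$ is large. ∎

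### A.6 Contiguous relevance case

*Proof of Theorem 2.* Propositions 2 and 3 give, for every $m\ge0$,
$$n-\Phi(m)-C_0P_m\le\frac{C_0\,q^m}{\Gamma(E)}\qquad\text{for every }E, \tag{7}$$
$$\widehat\Gamma(E)\ge\frac{c\,q^{m}}{\min(P_{m+1},n)}\qquad\text{if $E$ is an interval and }\Phi(m)\ge n. \tag{8}$$
It remains to choose $m$. Write $K=K_d$, and let $K^\circ$ be a large constant.

**Case $K\ge K^\circ$.** Put $\delta=\tau^{-1}\log_{1/r}K$, so that $q^{-\delta}=K^\sigma$. We may assume $2\delta\le K/2\le d$. For integers $0\le i\le2\delta$ we then have $K/2\le K_{d-i}\le K$, and (2) gives
$$P_{d-i}=P_d\big(1+O(i/K)\big),\qquad B_d-B_{d-i}=P_d\big(i+O(i^2/K)\big).$$
Also $\log_{1/r}K_{d-i}=\tau\delta+O(1)$ and $\delta^2=O(K)$. By minimality of $d$, we have $0\le\tau B_d-n<\tau P_d$. Together these give
$$\Phi(d-i)=n+\tau P_d\big(\delta-i+O(1)\big),$$
with an implicit constant that does not depend on $K^\circ$.

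Choose a large integer constant $H$. Then choose $K^\circ$ so large that $\delta\ge H+2$ and that $P_{d-i}\ge P_d/2$ for $0\le i\le2\delta$.

- For $m=d-\lfloor\delta\rfloor+H$ we have $\Phi(m)\ge n$ and $m+1\le d$. By (8), $\widehat\Gamma(E)\ge cq^dK^\sigma/P_d$ when $E$ is an interval.
- For $m=d-\lfloor\delta\rfloor-H$ the left side of (7) is at least $P_d$. Hence $\Gamma(E)\le Cq^dK^\sigma/P_d$ for every $E$.

Finally, $B_{d-1}=P_d\,d/(\rho+1)$ and $B_d=B_{d-1}+P_d$, so $n\asymp KP_d$. Both bounds therefore have order $K^{1+\sigma}q^d/n$.

**Case $K<K^\circ$.** Since $\Phi(d)\ge n$, (8) gives the lower bound $cq^d/n$.

For $j\le d$ we have $\Phi(j)+C_0P_j\le CB_j$. For $1\le j\le d$ we also have $B_{j-1}/B_j=j/(j+\rho+1)\le1-1/K^\circ$, and $\tau B_{d-1}<n$. So there is an integer constant $H'\ge1$ such that, when $d\ge H'$, the left side of (7) is at least $n/2$ for $m=d-H'$. This gives $\Gamma(E)\le Cq^d/n$. When $d<H'$, the same bound follows from (3). ∎

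### A.7 Arbitrary placements

**Lemma 5.** *We have $m_*\le\log_{1/q}(1/\Gamma(E))+C\ln\Lambda$.*

*Proof.* Take an optimal schedule and let $\gamma=\Gamma(E)$. Decompose it to a depth $D\ge1$ with $\varepsilon=1/D$. By Lemma 3, both $G(I')$ and $X(I)$ are at most $C_1q^j$ in generation $j$, where $C_1$ does not depend on $D$. Let $D$ be the least positive integer with $C_1q^D<\gamma$. Then:

- (a) every trimmed length is at most $\ell_*=\log_{1/r}(1+C_1D)$;
- (b) the sets $I'$ of generation $D$ contain no event;
- (c) by Lemma 1, an event $u\in F(I)$ in generation $j$ satisfies $e'-u\le\nu-1+\tau(D-j)$.

Put $H=\lceil\ell_*\rceil+2\nu+1$.

*Claim.* Let $I=[l,e]$ have generation $j$ and label $k$. If a call Block$(k,D-j+H)$ starts at or after time $l$ and ends, then it ends at or after time $e+\nu+1$.

We use downward induction on $j$. Let $u\ge l$ be the event that starts the call's own run. We first show that
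$$u\ge e-\ell_*-\nu+1-\tau(D-j). \tag{9}$$
If $j=D$ or $I'=\emptyset$, then $u>e'$, using (b) in the first case. So (9) follows from (a).

Otherwise, match the sub-calls in order with $I_0,I_1,\dots$. The first starts after $p_0$. Suppose that $i<b$ and that the sub-call matched with $I_i$ starts after $p_i$. By induction it ends at or after $p_{i+1}+\nu$, so the next one starts after $p_{i+1}$.

If $b=k$, the last sub-call therefore ends at or after $p_k+\nu=v$. If $b<k$, the sub-call matched with $I_b$ ends after $v$, again by induction. In both cases $u>v$. Hence $u\in F(I)$ or $u>e'$, and (9) follows from (a) and (c).

The run has at least $\tau(D-j+H)$ steps, and $\tau\ge1$. By (9), it ends at or after $e-\ell_*-\nu+H\ge e+\nu+1$. This proves the claim.

Applied to the root, the claim gives $m_*\le D+H$. Since $D\le\log_{1/q}(1/\gamma)+C$ and $H\le C\ln\Lambda$, the lemma follows. ∎

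*Proof of Theorem 3.* Nested screening produces a valid schedule, so $\widehat\Gamma(E)\le\Gamma(E)$. Write $m=m_*$ and $K=K_m$. We bound the ratio in two ways.

First, Lemma 5 gives $q^m\ge\Lambda^{-C}\Gamma(E)$ and $m\le C\Lambda$. Since $P_m\le(m+1)^\rho$, Proposition 3(1) yields
$$\Gamma(E)/\widehat\Gamma(E)\le\Lambda^{C\rho}. \tag{10}$$

Second, by (2) there is a constant $C_2\ge1$ with $\Phi(j)+C_0P_j\le C_2KP_j$ for all $j\le m$. Let $i=\lceil K\ln(2C_2K)\rceil$ and $j=m-1-i$. If $j\ge0$, then (2) and Proposition 3(2) give
$$C_2KP_j\le C_2K(1-1/K)^iP_{m-1}\le n/2 .$$
By (7), $\Gamma(E)\le Cq^j/n$. If $j<0$, the same bound follows from (3). Since $\widehat\Gamma(E)\ge cq^m/n$,
$$\Gamma(E)/\widehat\Gamma(E)\le(2K)^{CK}. \tag{11}$$

If $\rho\le\sqrt\Lambda$, use (10). Otherwise $K\le C\sqrt\Lambda$, and (11) is at most $\Lambda^{C\sqrt\Lambda}$. This proves the main inequality. Because $\sqrt\Lambda\,\ln\Lambda=o(\Lambda)$, it also gives $\widehat\Gamma(E)=\Gamma(E)^{1+o(1)}$.

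Finally, suppose that $n\le2^\rho$. Since $2^\rho\le P_\rho$, Proposition 3(2) gives $m\le\rho+1$. Then $K\le3$, and (11) is bounded by a constant. ∎
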